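# An Area Theorem for Run-Length Inputs to the Binary Deletion Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run-length laws for the binary deletion channel are optimized for one deletion probability $d$ at a time, yet each law $P$ has a whole curve of information rates $\mathcal R(P,d)$. We ask what is conserved when the law is changed. For inputs with independent run lengths drawn from any law of finite mean, we prove that the area $\int_0^1\mathcal R(P,d)(1-d)^{-2}\,\mathrm dd$ is bounded by an absolute constant. The area tends to $\ln2$ bits, whatever the shape of the law, as the largest share of input bits held by one octave of run lengths tends to zero. The proof rests on a single-letter approximation of the true information rate, with an error bound valid for every such law and every $d<1$. There are two consequences. First, for finite-support laws in the same limit, the functionals of Drinea and Mitzenmacher and of Venkataramanan, Tatikonda, and Ramchandran certify a vanishing part of the area. Second, the largest rate per surviving bit that one run-length law can guarantee for all $d\le1-\varepsilon$ is $(1+o(1))/\log_2(1/\varepsilon)$ as $\varepsilon\to0$.

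## I. Introduction

The binary deletion channel removes each input bit independently with probability $d$ and delivers the remaining bits in order, without their positions. Dobrushin [1] proved that its capacity is
$$C(d)=\lim_{n\to\infty}\frac1n\max_{p_{X^n}}\mathrm I(X^n;Y),$$
where $Y$ is the output produced by $X^n$. This limit has not been evaluated for any $0<d<1$, and even the information rate of a given input is rarely known; see the survey [2].

Most lower bounds use renewal inputs, whose runs have independent and identically distributed (i.i.d.) lengths with a law $P$. Diggavi and Grossglauser [3] used geometric laws. Drinea and Mitzenmacher (DM) [4] obtained an achievable rate as a functional of $P$, which led to $C(d)\ge0.1185(1-d)$ [5]. Kirsch and Drinea [6] expressed the information rate as this functional plus a term that they estimated by simulation. Venkataramanan, Tatikonda, and Ramchandran (VTR) [7] gave a second functional for Markov inputs. Rubinstein and Con [8] searched over general laws. Khodaiemehr, Feng, and Duman [9] extended the VTR functional to all finite-support laws and optimized both functionals by gradient methods. Other recent bounds come from finite-state sources [10] and from channel composition [11].

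True information rates are understood mainly at the two ends of the range of $d$. Kanoria and Montanari [12] expanded them as $d\to0$ for inputs close to fair coin flips. For fair coin flips themselves, Jeong and Pernice [14] proved the conjecture of [13] that the rate is positive for all $d<1$, and Sun [15] showed that it has order $(1-d)^3$ as $d\to1$.

The search in [9] returns a different law for each $d$, and these laws range from nearly geometric ones to sparse combs. Each is evaluated at one point of its curve $d\mapsto\mathcal R(P,d)$ of information rates. This raises a question that we have not found in the literature: must a gain at one point of the curve be paid for at others, and if so, what is conserved? We study the area
$$\mathcal A(P)=\int_0^1\frac{\mathcal R(P,d)}{(1-d)^2}\,\mathrm dd .\tag{1}$$
It is the area under the rate per surviving bit, plotted against $\ln(1-d)$. By [5], the same integral of $C(d)$ is infinite. Let $\delta(P)$ be the largest fraction of input bits that lie in runs with lengths in one octave $(t,2t]$. For renewal inputs of finite mean run length, with the same law for both symbols, we make four contributions.

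1. *Rate formula.* We approximate $\mathcal R(P,d)$ by one expectation over the run length (Theorem 1). The error bound holds for every $P$ and $d<1$. It is useful when many more bits lie in runs far shorter than $1/(1-d)$ than in runs of comparable length.
2. *Area theorem.* With rates in bits and logarithms to base 2, every law satisfies
$$\mathcal A(P)=\ln2+O\Bigl(1\big/\sqrt{\log(2/\delta(P))}\Bigr)$$
with an absolute implied constant (Theorem 2). Thus the area is bounded, and all widely spread laws have nearly the same area.
3. *The two functionals.* For finite-support laws, the positive parts of the DM and VTR functionals enclose an area that tends to zero with $\delta(P)$ (Theorem 3).
4. *One law for a range of channels.* The best rate per surviving bit that one law guarantees for all $d\le1-\varepsilon$ is $(1+o(1))/\log(1/\varepsilon)$ as $\varepsilon\to0$. A slightly tilted inverse-square law attains it (Theorem 4). By contrast, the uniform input attains about 94% or more of the capacity of every binary-input memoryless channel; see [17].

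The constant $\ln2$ has a short informal explanation. After heavy deletion, short runs look like fair coin flips. Suppose that a longer run leaves $k$ survivors about once in every $2^\ell$ output bits. Describing it costs about $\min(k,\ell)$ bits, since one can either spell it out or give its position. An observer who knows the input knows this position to within about $2^{\ell/2}$, and pays only $\min(k,\ell/2)$ bits. The difference is the information that the run carries, and
$$\int_0^\infty\frac{\min(k,\ell)-\min(k,\ell/2)}{k}\,\frac{\mathrm dk}{k}=\ln2$$
whatever the value of $\ell$.

Several ideas here have precedents. The threshold $k=\ell$ is the Erdős–Rényi law for the longest run [18]. Second-moment bounds over pairs of alignments were used for i.i.d. inputs in [13]–[15], and [15] also exploits the square-root drift of the alignment. The name "area theorem" is borrowed from the identity for EXIT curves on the erasure channel [16], which we do not use. Our constants are not evaluated, and we do not improve the bounds on $C(d)$ at any fixed $d$.

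Section II fixes the model. Sections III and IV estimate the output entropy and the conditional entropy, and Section V combines them. Section VI derives the two consequences. Section VII lists open problems, and Section VIII concludes.

## II. Model and Renewal Inputs

Table I lists the main symbols. We write $\log$ for $\log_2$, $h$ for the binary entropy function, $a=1-d$, and $\mathbb E[\,\cdot\,;E]$ for an expectation restricted to the event $E$. The constants $C_1,C_2,\dots$ and those implied by $O(\cdot)$ are absolute.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $L$, $N$ | length of a run; number of its survivors |
| $\mu$, $D$ | $\mathbb E L$; $\Pr[N=0]$ |
| $K$, $q$ | length of an output run; its law |
| $L^*$, $V$ | size-biased run length; $aL^*$ |
| $J(a)$ | information rate per surviving bit |
| $F$, $w$, $\lambda$, $\ell$ | see Definition 1 |
| $\psi$, $\chi$, $\mathcal E$ | rate kernel, error kernel, and error term; see (4), (5) |

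### A. Inputs and rates

Let $P$ be a law on the positive integers with mean $\mu<\infty$. The input $X$ is the stationary binary process whose runs alternate in symbol and have i.i.d. lengths with law $P$. A run of length $L$ has $N\sim\mathrm{Bin}(L,a)$ survivors. For $0<a\le1$ let
$$h_Y=\lim_{n\to\infty}\frac{\mathrm H(Y)}{an},\qquad h_{Y|X}=\lim_{n\to\infty}\frac{\mathrm H(Y\mid X^n)}{an}.$$
Both limits exist by subadditivity. The information rate is $\mathcal R(P,d)=aJ(a)$, where $J(a)=h_Y-h_{Y|X}$. By data processing, $\mathcal R(P,d)$ is nonincreasing in $d$.

We may compute both limits from the output of $m$ complete runs, dividing by $a\mu m$. Indeed, for $n=\lfloor\mu m\rfloor$, the window $\{1,\dots,n\}$ and the interval occupied by runs $2,\dots,m+1$ have a symmetric difference of expected size $o(m)$. Either output can therefore be described from the other with $o(m)$ bits on average.

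Let $L^*$ have the law $\Pr[L^*=z]=zP_z/\mu$ of the length of the run that covers a given position, and let $V=aL^*$. Then $\delta(P)=\sup_{t>0}\Pr[t<L^*\le2t]$. For every nonnegative function $\varphi$,
$$\frac{\mathbb E\,\varphi(L)}{a\mu}=\mathbb E\,\frac{\varphi(L^*)}{V}.\tag{2}$$

The following description of the output is standard; see [4], [9].

**Lemma 1 (Output runs).** *The output runs have i.i.d. lengths distributed as $K=N_1'+\dots+N_G'$. Here the $N_i'$ have the law of $N$ given $N\ge1$,*
$$\Pr[G=j]=(1-c)c^{j-1}\quad(j\ge1),\qquad c=\frac{D}{1+D},$$
*and all these variables are independent. Moreover,*
$$\mathbb EK=\frac{a\mu\,\mathbb EG}{1-D},\qquad \mathbb EG=1+D,\qquad h_Y=\frac{\mathrm H(q)}{\mathbb EK}.\tag{3}$$

*Proof.* Between two consecutive input runs that have survivors, exactly $j$ runs are deleted with probability $(1-D)D^j$, independently of the positive survivor counts. The two runs merge exactly when $j$ is odd, which has probability $c$. This gives the law and the mean of $K$.

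The output of $m$ input runs and the first $\lfloor a\mu m/\mathbb EK\rfloor$ output runs are prefixes of the same infinite word. Their lengths differ by $o(m)$ in mean, so their entropies differ by $o(m)$. This gives $h_Y$. ∎

### B. The depth of a law

**Definition 1 (Depth).** For $a>0$ let
$$F=\Pr[V\le1],\qquad w=\mathbb E\,\frac1{1+\log^2V},\qquad\lambda=2+\frac Fw .$$
The *depth* of $P$ at $a$ is $\ell=\log\lambda\ge1$.

Thus $F$ is the share of bits in runs of length at most $1/a$, and $w$ is a smoothed share of bits in runs of length comparable to $1/a$. We write $F(a)$, $w(a)$, and $\ell(a)$ when $a$ varies. Note that $F\le\lambda w$, and that $\Pr[|\log V|\le s]\le(1+s^2)w$ for $s\ge0$.

For $u>0$ define
$$\psi(u)=\min\Bigl(1,\frac1u\Bigr)-\min\Bigl(1,\frac1{2u}\Bigr),\qquad\chi(u)=\min\bigl(u,u^{-1/2}\bigr).\tag{4}$$
Direct integration gives $\int_0^\infty\psi(u)\,\mathrm du/u=\ln2$. All errors will be measured by
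$$\mathcal E=\ell^{-1/2}\bigl(w+\mathbb E\,\chi(V/\ell)\bigr).\tag{5}$$
We will use several times the bounds
$$\mathbb E\bigl[V^{-1/2};V\ge\ell/8\bigr]=O(\mathcal E),\qquad\Pr[V\le\ell]\le2\lambda w .\tag{6}$$
The first follows from the definition of $\chi$, and the second from $1+\log^2\ell\le\lambda$.

Below, $\ell_0$ is a sufficiently large absolute constant.

**Lemma 2 (Laws of large depth).** *Let $\ell\ge\ell_0$ and $F_0=\Pr[V\le\lambda^{-20}]$.*

1. *$\lambda w/2\le F_0\le\lambda w$. In particular, $a\le\lambda^{-20}$.*
2. *$\mathbb E[\min(1,\ell/V);V>\lambda^{-20}]=O(\ell^2w)$.*
3. *$1/\mathbb EK=O(\lambda w)$, $1-D=O(1/\lambda)$, and $\Pr[N_1'\ge2]\le\mathbb E\log N_1'=O(1/\lambda)$.*

*Proof.* We have $F=(\lambda-2)w$ and $\Pr[|\log V|\le20\ell]\le(1+400\ell^2)w$. This proves Part 1. It also proves Part 2, because $\ell/V=O(1/(1+\log^2V))$ for $V>\lambda^{20}$.

By (2), $(1-D)/(a\mu)=\mathbb E[(1-d^{L^*})/V]$. This is at least $F_0/2\ge\lambda w/4$ and at most $\mathbb E\min(1,1/V)=O(\lambda w)$. The upper bound and (3) give the first claim of Part 3. The second follows from $1/(a\mu)=\mathbb E[1/V]\ge\lambda^{20}F_0$.

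For the last claim, use $\log k\le k(k-1)$ and Jensen's inequality:
$$\frac{\mathbb E[\log N;N\ge1]}{a\mu}\le\mathbb E\min\Bigl(V,\frac{\log(1+V)}V\Bigr)=O(w).$$
Now divide by $(1-D)/(a\mu)\ge\lambda w/4$. ∎

**Lemma 3 (Truncated survivor counts).** *Let $\ell\ge\ell_0$, and let $r,r'\in[\ell/4,\ell]$ satisfy $|r-r'|\le9\log\ell$. Then*
$$\frac{\mathbb E\min(N,r)}{a\mu}\ge\mathbb E\min\Bigl(1,\frac{r'}V\Bigr)-O(\mathcal E).$$

*Proof.* Condition on $L=z$ and put $s=az$. If $s\ge\ell/8$, then $\mathbb E|N-s|\le\sqrt s$ gives
$$\mathbb E\min(N,r)\ge\min(s,r')-O(\sqrt s).$$
If $s<\ell/8$, then $\min(s,r')=s$ and the deficit is $\mathbb E(N-r)^+$. It vanishes for $z=1$. For $z\ge2$, Chebyshev's inequality gives
$$\mathbb E(N-r)^+\le\frac{\mathbb E[N(N-1);N>r]}r\le\frac{s^2}r\Pr[\mathrm{Bin}(z-2,a)>r-2]=O\Bigl(\frac{s^2}{\ell^2}\Bigr).$$
In both cases the deficit divided by $s$ is $O(\ell^{-1/2}\chi(s/\ell))$. Apply (2). ∎

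## III. The Output Entropy

We first show that a run with $k$ survivors contributes about $\min(k,\ell)$ bits to $\mathrm H(Y)$.

**Proposition 1 (Output entropy).** *For every $P$ and $0<a\le1$,*
$$h_Y\le\mathbb E\min(1,\ell/V)+O(\mathcal E).$$
*If $\ell\ge\ell_0$, then also $h_Y\ge\mathbb E\min(1,\ell/V)-O(\mathcal E)$.*

*Proof. Step 1: the upper bound.* Call a run of length $z$ long if $az>\ell$. The long runs cut the input into gaps, which may be empty. We describe the output of $m$ runs, using ideal code lengths, by giving:

- the number of long runs, with $\log(m+1)$ bits;
- the symbol and survivor count $N$ of each long run, with at most $2\log(N+1)+2$ bits;
- the survivor count $j$ of each gap, coded for the geometric law of mean $\lambda\ell$, with at most $\log(1+\lambda\ell)+2j/(\lambda\ell)$ bits;
- the survivors of the gaps, with one bit each.

Apart from $o(m)$ bits, a long run of length $z$ is charged $\ell+O(\sqrt{az})$ bits on average. Every other survivor is charged $1+2/(\lambda\ell)$ bits. By (2),
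$$h_Y\le\Bigl(1+\frac2{\lambda\ell}\Bigr)\Pr[V\le\ell]+\mathbb E\Bigl[\frac{\ell+O(\sqrt V)}V;V>\ell\Bigr],$$
and (6) gives the upper bound.

*Step 2: comparison with fair coin flips.* Let $\ell\ge\ell_0$ and $u_k=2^{-k}$. Then $\mathrm H(q)=\mathbb EK-\mathrm{KL}(q\|u)$, where
$$\mathrm{KL}(q\|u)=\sum_{k\ge1}\Bigl[q_k\log\frac{q_k}{u_k}-(q_k-u_k)\log e\Bigr].$$
The bracket is at most $(q_k-u_k)\log(q_k/u_k)$ if $q_k\ge u_k$. It is $O((q_k-u_k)^2/u_k)$ if $q_k<u_k$.

Let $B$ be the event that $N_i'\ge2$ for some $i\le G$. By Lemma 2, $\Pr[B]=O(1/\lambda)$ and $\frac12-O(1/\lambda)\le c\le\frac12$. Hence
$$u_k\bigl(1-O(k/\lambda)\bigr)\le q_k\le u_k\bigl(1+O(1/\lambda)\bigr)+\Pr[K=k,B].$$
The terms with $q_k<u_k$ therefore sum to $O(\lambda^{-2})$. For the others, $\log(q_k/u_k)\le f(k)$, where
$$f(x)=\log\bigl(1+C_12^{x-\ell}\bigr)=O\bigl(2^{(x-\ell)/2}\bigr).$$
Since $\sum_ku_kf(k)=O(\lambda^{-1/2})$, we obtain
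$$\mathrm{KL}(q\|u)\le\mathbb E[f(K);B]+O(\lambda^{-3/2}).\tag{7}$$

*Step 3: separating the input runs.* The function $f$ is increasing and 1-Lipschitz. With $K'=\sum_{i\le G}\min(N_i',\ell)$, it follows that
$$f(K)\le\sum_{i\le G}(N_i'-\ell)^++f(K').$$
Given $G$, the event that at least two of the $N_i'$ exceed 1 has probability $O(G^2/\lambda^2)$, and $f(K')=O(G\ell)$. This event contributes $O(\ell/\lambda^2)$ to $\mathbb E[f(K');B]$.

If only $N_i'$ exceeds 1, then $K'=G-1+\min(N_i',\ell)$. Since $\mathbb E[G2^{G/2}]=O(1)$, these cases contribute
$$O\Bigl(\mathbb E\bigl[2^{(\min(N_1',\ell)-\ell)/2};N_1'\ge2\bigr]\Bigr)=O\Bigl(\mathbb E\min\Bigl(1,\frac{N_1'(N_1'-1)}{\ell^2}\Bigr)\Bigr).$$

*Step 4: normalization.* Substitute these bounds into (7) and divide $\mathrm H(q)$ by $\mathbb EK$. By (2), (3), and Part 3 of Lemma 2,
$$h_Y\ge\frac{\mathbb E\min(N,\ell)}{a\mu}-O\Bigl(\mathbb E\min\Bigl(\frac1V,\frac V{\ell^2}\Bigr)\Bigr)-O(w\lambda^{-1/2}).$$
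Both error terms are $O(\mathcal E)$. Lemma 3 with $r=r'=\ell$ completes the proof. ∎

## IV. The Conditional Entropy

We now show that a run with $k$ survivors contributes about $\min(k,\ell/2)$ bits to $\mathrm H(Y\mid X^n)$. The lower bound needs two lemmas. The first replaces the output of very short runs by fair coin flips. The second shows that these coin flips hide the position of a longer run. In both, $\ell\ge\ell_0$, so that $a\le\lambda^{-20}$.

### A. Balanced words

The *size* of a word $x$ is $a|x|$, the mean length of its output. Call $x$ *balanced* if its size is at most $\lambda$ and, in each prefix, the numbers of zeros and ones differ by at most $\lambda^{-8}/a$.

Let $x_1,x_2$ be balanced words of sizes $s_1,s_2$, and let $Y_1,Y_2$ be their independent outputs. Let $Y_1',Y_2'$ be independent words of fair bits whose lengths are Poisson with means $s_1,s_2$.

**Lemma 4 (Replacement).** *For every function $\varphi$ of two words,*
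$$\mathrm H(\varphi(Y_1,Y_2))=\mathrm H(\varphi(Y_1',Y_2'))+O(\lambda^{-1/2}).$$

*Proof.* Cut $x_1$ and $x_2$ into $O(\lambda^5)$ segments of size at most $\lambda^{-4}$. A segment of size $s$ has the outputs "empty", 0, and 1 with probabilities $1-s$, $s/2$, and $s/2$, each up to $O(\lambda^{-8})$. The same holds for a word of fair bits with Poisson length of mean $s$. Coupling segment by segment, we can make the two pairs differ with probability $\theta=O(\lambda^{-3})$.

Given the value of $\varphi$ on one pair, describe its value on the other by a flag for disagreement and, if the pairs disagree, by the other pair itself. All word lengths have second moment $O(\lambda^2)$. By the Cauchy–Schwarz inequality, the expected cost is $h(\theta)+O(\lambda\sqrt\theta)=O(\lambda^{-1/2})$. ∎

Applying Lemma 4 to a word and to its length gives
$$\mathrm H\bigl(Y_1\bigm||Y_1|\bigr)=s_1+O(\lambda^{-1/2}).\tag{8}$$

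**Lemma 5 (A hidden run).** *Let $W$ be the concatenation of $Y_1$, a fixed constant word of length $k\ge1$, and $Y_2$. If $s_1,s_2\ge\sigma>0$, then*
$$\mathrm H\bigl(W\bigm||W|\bigr)\ge s_1+s_2+k-\log\Bigl(1+\frac{C_22^k}{\sqrt\sigma}\Bigr)-O(\lambda^{-1/2}).$$

*Proof.* By Lemma 4 we may replace $Y_1,Y_2$ by $Y_1',Y_2'$. Condition on $|Y_1'|+|Y_2'|=n$. The offset $i=|Y_1'|$ of the constant word then has the law $\mathrm{Bin}(n,p)$, with $p=s_1/(s_1+s_2)$. Let $\alpha_n$ be the largest atom of this law.

Take two conditionally independent copies of $W$, with offsets $i$ and $i'$. Their constant words overlap in $(k-|i-i'|)^+$ positions. At every other position, at least one copy has a fair bit. The copies therefore agree with probability
$$2^{-n-k}\,\mathbb E\,2^{(k-|i-i'|)^+}\le2^{-n-k}\bigl(1+3\cdot2^k\alpha_n\bigr).$$
Entropy is at least minus the logarithm of the collision probability. The conditional entropy is thus at least $n+k-\log(1+3\cdot2^k\alpha_n)$.

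The standard bound on binomial probabilities gives $\alpha_n=O(((n+1)p(1-p))^{-1/2})$. For Poisson $n$ of mean $s_1+s_2$ we have $\mathbb E[1/(n+1)]\le1/(s_1+s_2)$. Also $(s_1+s_2)p(1-p)\ge\sigma/2$. Hence $\mathbb E\alpha_n=O(\sigma^{-1/2})$, and Jensen's inequality finishes the proof. ∎

### B. The estimate

**Proposition 2 (Conditional entropy).** *If $\ell\ge\ell_0$, then*
$$h_{Y|X}=\mathbb E\min\Bigl(1,\frac\ell{2V}\Bigr)+O(\mathcal E).$$

*Proof. Step 1: the upper bound.* Now call a run long if $az>\ell/2$. Given the input, the output is determined by the survivor counts of the long runs and of the gaps, together with the survivors of the gaps.

A binomial variable of mean $s$ has entropy at most $\frac12\log(1+s)+O(1)$. For a gap of size $s$ we use
$$\tfrac12\log(1+s)\le\tfrac12\log(\lambda\ell)+\frac{1+s}{\lambda\ell}.$$
Thus a long run is charged $\ell/2+O(\sqrt{az})$ bits, and every other survivor is charged $1+1/(\lambda\ell)$ bits. The upper bound follows from (2) and (6).

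*Step 2: blocks.* Call run $j$ *tiny* if $aL_j\le\lambda^{-20}$. Call it a *pulse* if it is not tiny and has a survivor. Let $v_j=aL_j$ for a tiny run and $v_j=0$ otherwise. Then $v=\mathbb Ev_j=a\mu F_0\le\lambda^{-20}$.

Put $M=\lambda/\ell^6$, and group the runs into blocks of $b=\lceil M/v\rceil$ runs. By Part 1 of Lemma 2,
$$\frac1{\ell^6w}\le b\,a\mu\le\frac4{\ell^6w}.\tag{9}$$
By (2), (9), and Part 2 of that lemma,
$$b\,\mathbb E[\min(N,\ell);\text{not tiny}]=O(\ell^{-4}).\tag{10}$$
In particular, the mean number of pulses in a block is $O(\ell^{-4})$.

Reveal the input, the survivor counts of all runs that are not tiny, and the output length of each block. This can only lower the conditional entropy. Given these data, the outputs of the blocks are independent and are determined by $Y$. It suffices to bound the mean conditional entropy of one block.

*Step 3: flat blocks.* Call a block *flat* if all partial sums of $v_j-v$ and of $(-1)^j(v_j-v)$ in it are at most $\lambda^{-8}/8$ in absolute value. Each of the two sums has variance at most $bv\lambda^{-20}\le\lambda^{-19}$. By Kolmogorov's inequality, a block fails to be flat with probability $O(\lambda^{-3})$.

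Discard the runs that are neither tiny nor pulses, since they have no output. The pulses cut the remaining runs into pieces. In a flat block every piece is balanced, and the total size of the pieces is within $\lambda^{-8}$ of $bv$. Revealing the output length of each piece and using (8), we find that the entropy of a flat block is at least
$$bv-O(\lambda^{-1/2})\,(1+\text{number of pulses}).\tag{11}$$

*Step 4: a single central pulse.* Call an index $j\in\{1,\dots,b\}$ *central* if $\min(j-1,b-j)\ge b/\ell^4$. Suppose that a flat block has exactly one pulse, with a central index and $k$ survivors. Both pieces then have size at least $\lambda/(2\ell^{10})$.

For such a block we do not reveal the output lengths of the pieces. Lemma 5 improves (11) by
$$k-\log\bigl(1+C_3\ell^52^{k-\ell/2}\bigr).$$
This expression increases with $k$. Put $r=\ell/2-9\log\ell$. For real $k\le r$ the expression equals $k-O(\ell^{-4})$. Hence for all $k\ge1$ it is at least $(1-O(\ell^{-4}))\min(k,r)$.

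*Step 5: averaging.* All but a fraction $O(\ell^{-4})$ of the indices are central. By independence of the runs and (10), a given pulse is the only one in its block with probability $1-O(\ell^{-4})$. For blocks that are not flat we use the bound zero, which loses $O((M+\ell)\lambda^{-3})$ in the mean.

The mean entropy of a block is therefore at least
$$bv+\bigl(1-O(\ell^{-4})\bigr)\,b\,\mathbb E[\min(N,r);\text{not tiny}]-O(\lambda^{-1/2}).$$
Since $v=\mathbb E[N;\text{tiny}]$, (10) shows that this is at least $b\,\mathbb E\min(N,r)-O(\ell^{-8})$. Dividing by $b\,a\mu$ and using (9),
$$h_{Y|X}\ge\frac{\mathbb E\min(N,r)}{a\mu}-O(w/\ell^2).$$
Lemma 3 with $r'=\ell/2$ gives the lower bound. ∎

## V. The Rate Formula and the Area Theorem

### A. The rate formula

**Theorem 1 (Rate formula).** *For every run-length law $P$ of finite mean and every $0\le d<1$,*
$$\frac{\mathcal R(P,d)}{1-d}=\mathbb E\,\psi\Bigl(\frac{(1-d)L^*}{\ell}\Bigr)+O(\mathcal E),$$
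*where $\ell$ is the depth of $P$ at $a=1-d$, and $\psi$ and $\mathcal E$ are given by (4) and (5).*

*Proof.* For $\ell\ge\ell_0$, subtract Proposition 2 from Proposition 1.

If $\ell$ is bounded by an absolute constant, then
$$\mathbb E\min(1,\ell/V)\le F+O(w)=O(w)=O(\mathcal E).$$
By Proposition 1, we then have
$$h_Y=O(\mathcal E).\tag{12}$$
Since $0\le J\le h_Y$ and $0\le\psi(V/\ell)\le\min(1,\ell/V)$, the formula holds for $\ell<\ell_0$ as well. ∎

### B. The area

The depth depends on $a$, but it varies so slowly that each run length sees essentially one value of it. Write $\ell_z=\ell(1/z)$.

**Theorem 2 (Area theorem).** *Let $P$ have finite mean, and let $\delta=\delta(P)$. Then*
$$\int_0^1\Bigl|J(a)-\mathbb E\,\psi\Bigl(\frac{aL^*}{\ell_{L^*}}\Bigr)\Bigr|\frac{\mathrm da}a=O\Bigl(\frac1{\sqrt{\log(2/\delta)}}\Bigr)\tag{13}$$
*and*
$$\mathcal A(P)=\ln2+O\Bigl(\frac1{\sqrt{\log(2/\delta)}}\Bigr).\tag{14}$$
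*In particular, $\mathcal A(P)$ is bounded by an absolute constant.*

*Proof. Step 1: slow variation.* For all real $x$ and $s$ we have $1+x^2\le2(1+s^2)(1+(x+s)^2)$. Hence
$$\frac1{2(1+s^2)}\le\frac{w(2^sa)}{w(a)}\le2(1+s^2).\tag{15}$$
Also $|F(2^sa)-F(a)|\le(1+s^2)w(a)$. Together these give $\lambda(2^sa)\le2(1+s^2)^2\lambda(a)$. By symmetry,
$$|\ell(2^sa)-\ell(a)|\le\Delta(s):=1+2\log(1+s^2).$$

*Step 2: freezing the depth.* Fix $z$, and write
$$s=\log(az),\qquad u=\frac{az}{\ell_z},\qquad\xi=\max\Bigl(\frac{\ell(a)}{\ell_z},\frac{\ell_z}{\ell(a)}\Bigr).$$
If $\Delta(s)\le\ell_z/2$, then $\xi\le1+2\Delta(s)/\ell_z$. Otherwise $\xi\le1+\Delta(s)\le1+2\Delta(s)^2/\ell_z$, because depths are at least 1. In both cases, using $s=\log u+\log\ell_z$,
$$\xi-1=O\Bigl(\frac{1+|s|}{\ell_z}\Bigr)=O\bigl(\ell_z^{-1/2}(1+|\log u|)\bigr).$$

Changing the argument of $\chi$ by a factor at most $\xi$ changes its value by a factor at most $\xi$. Moreover, $\psi$ is continuous and $|u\psi'(u)|\le2\chi(u)$ away from its two corners. Hence
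$$\Bigl|\psi\Bigl(\frac{az}{\ell(a)}\Bigr)-\psi(u)\Bigr|\le2\xi(\xi-1)\chi(u)$$
and
$$\ell(a)^{-1/2}\Bigl(\frac1{1+s^2}+\chi\Bigl(\frac{az}{\ell(a)}\Bigr)\Bigr)\le\ell_z^{-1/2}\Bigl(\frac{\xi^{1/2}}{1+s^2}+\xi^{3/2}\chi(u)\Bigr).$$
Both right-hand sides are $O(\ell_z^{-1/2}e_z(a))$, where
$$e_z(a)=(1+|s|)^{-3/2}+(1+|\log u|)^2\chi(u).$$
Averaging over $z=L^*$ and applying Theorem 1,
$$\Bigl|J(a)-\mathbb E\,\psi\Bigl(\frac{aL^*}{\ell_{L^*}}\Bigr)\Bigr|+\mathcal E(a)=O\Bigl(\mathbb E\bigl[\ell_{L^*}^{-1/2}e_{L^*}(a)\bigr]\Bigr).\tag{16}$$
The integral $\int_0^\infty e_z(a)\,\mathrm da/a$ is finite and does not depend on $z$.

*Step 3: most run lengths have large depth.* Summing over octaves gives $w(a)=O(\delta)$ for every $a$. Since $F(1/z)=\Pr[L^*\le z]$, we also have
$$\Pr[F(1/L^*)\le y]\le y\qquad(y>0).\tag{17}$$
With probability at least $1-\sqrt\delta$, therefore, $\ell_{L^*}\ge\log(2+1/(C_4\sqrt\delta))$. It follows that
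$$\mathbb E\,\ell_{L^*}^{-1/2}=O\bigl((\log(2/\delta))^{-1/2}\bigr).$$
Integrating (16) proves (13), and also
$$\int_0^1\mathcal E(a)\frac{\mathrm da}a=O\Bigl(\frac1{\sqrt{\log(2/\delta)}}\Bigr).\tag{18}$$

*Step 4: the endpoint $a=1$.* Since $\psi(u)\le1/(2u)$,
$$0\le\ln2-\int_0^1\psi\Bigl(\frac{az}{\ell_z}\Bigr)\frac{\mathrm da}a\le\frac{\ell_z}{2z}.$$
Let $p_z=\Pr[L^*=z]$. Then $p_z\le\delta$ and $p_z\le w(1/z)$, so $\ell_z\le\log(2+1/p_z)$ whenever $p_z>0$. By the Cauchy–Schwarz inequality,
$$\sum_z\frac{p_z\ell_z}z=O\Bigl(\sum_z\frac{p_z^{3/4}}z\Bigr)=O\Bigl(\delta^{1/4}\sum_z\frac{\sqrt{p_z}}z\Bigr)=O(\delta^{1/4}).$$
As $\mathcal A(P)=\int_0^1J(a)\,\mathrm da/a$, (14) follows from (13). ∎

Equation (13) describes the curve as well as its area. For small $\delta$, each run length contributes a translate of one fixed bump on the axis $\ln(1-d)$, weighted by its share of the input bits. The law determines where the area lies, and has almost no effect on its total.

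Combining the boundedness of $\mathcal A$ with $C(d)\ge0.1185(1-d)$ [5] gives a statement about every law of finite mean, including the learned laws of [9]. The set of $d$ on which $\mathcal R(P,d)\ge\alpha C(d)$ has measure $O(1/\alpha)$ on the axis $\ln(1-d)$.

## VI. Consequences

### A. The DM and VTR functionals

Let $P$ have finite support and let $0<d<1$. We recall the two functionals from [9].

The renewal weights are $\Psi_r=\sum_{i\ge0}D^i\Pr[L_1+\dots+L_i=r]$, with the $L_j$ i.i.d. of law $P$. By [9, Lemma 2], $\sum_r\Psi_r=1/(1-D)$, and $\sum_zP_z\Psi_{r-z}=\Psi_r/D$ for $r\ge1$. Put
$$\rho=\frac a{\mathbb EK},\qquad n_{z,r,k}=\binom{z+r}k-\binom rk,\qquad\pi_{z,r,k}=P_z\Psi_r\,n_{z,r,k}\,a^kd^{\,z+r-k},$$
for $z\ge1$, $r\ge0$, and $1\le k\le z+r$. By [9, Theorem 1 and Lemma 3], $q_k=\sum_{z,r}\pi_{z,r,k}$ and
$$\mathcal R_{\rm DM}=-h(d)+\rho\bigl(\mathrm H(q)+\Lambda\bigr),\qquad\Lambda=\sum_{z,r,k}\pi_{z,r,k}\log n_{z,r,k}.$$

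The VTR functional with context length $\kappa\ge1$ is [9, Theorem 2]
$$\mathcal R_{\rm VTR}(\kappa)=\frac{\mathrm I(L;N)}\mu-aH_\kappa+\Phi,\qquad\Phi=\frac{1-D}\mu\sum_{z,r\ge1}P_z\Psi_r\Theta_{z,r}.$$
Here $\Theta_{z,r}$ is the conditional entropy of a $\mathrm{Bin}(z,a)$ variable given its sum with an independent $\mathrm{Bin}(r,a)$ variable. About the context entropy $H_\kappa$ we need only the following [9, Lemmas 4 and 6]. There is a sequence $S$ such that $(S,Y)$ determines the survivor counts of all runs of $X^n$, and $aH_\kappa\ge\limsup_n\mathrm H(S\mid Y)/n$.

**Theorem 3 (Area certified by the functionals).** *There is an absolute constant $\ell_1$ such that, for every finite-support law and $0<d<1$, the functionals $\mathcal R_{\rm DM}$ and $\mathcal R_{\rm VTR}(\kappa)$, $\kappa\ge1$, are all negative whenever $\ell\ge\ell_1$. Moreover,*
$$\int_0^1\frac{\max\{0,\mathcal R_{\rm DM},\sup_\kappa\mathcal R_{\rm VTR}(\kappa)\}}{(1-d)^2}\,\mathrm dd=O\Bigl(\frac1{\sqrt{\log(2/\delta(P))}}\Bigr).$$

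*Proof.* Let $\eta(r)$ be the entropy of $\mathrm{Bin}(r,a)$. Let $A$ be the total length of a random number of independent runs, where the number equals $j\ge1$ with probability $(1-D)D^{j-1}$. Then
$$\Pr[A=r]=\frac{(1-D)\Psi_r}D\quad(r\ge1),\qquad\mathbb EA=\frac\mu{1-D},\qquad\rho=\frac1{(1+D)\mathbb EA}.$$
Let $N_A$ be the number of survivors of these runs. We first show that both functionals are at most
$$\mathcal R^*=\frac1{\mathbb EA}\Bigl(\frac{\mathrm H(q)}{1+D}-\mathbb E\,\eta(A)\Bigr).\tag{19}$$

*Step 1: the DM functional.* Consider the event that the first run with a survivor has length $z$, the later runs have total length $r$, and $N_A=k$. Summing over the number $j$ of earlier runs gives it the probability
$$\sum_{j\ge0}(1-D)D^{2j}\pi_{z,r,k}=\frac{\pi_{z,r,k}}{1+D}.$$
In particular, $\Pr[N_A=k]=q_k/(1+D)$ for $k\ge1$. On this event $n_{z,r,k}\le\binom A{N_A}$. Hence
$$\frac\Lambda{1+D}\le\mathbb E\log\binom A{N_A}=h(d)\,\mathbb EA-\mathbb E\,\eta(A),$$
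which gives $\mathcal R_{\rm DM}\le\mathcal R^*$.

*Step 2: the VTR functional.* The survivor counts of the runs of $X^n$ have entropy $n\mathrm H(N)/\mu+o(n)$, and $\mathrm H(Y)=n\rho\mathrm H(q)+o(n)$. Therefore
$$aH_\kappa\ge\frac{\mathrm H(N)}\mu-\rho\mathrm H(q).$$
By the chain rule, $\Theta_{z,r}=\eta(z)+\eta(r)-\eta(z+r)$. This vanishes at $r=0$, so the sum in $\Phi$ may include $r=0$. The two identities for $\Psi$ then give
$$\Phi=\frac{\mathbb E\,\eta(L)}\mu-\frac{\mathbb E\,\eta(A)}{\mathbb EA}.$$
Since $\mathrm I(L;N)=\mathrm H(N)-\mathbb E\,\eta(L)$, we get $\mathcal R_{\rm VTR}(\kappa)\le\mathcal R^*$.

*Step 3: the sign at large depth.* Take any sequence of pairs $(P,d)$ with $\ell\to\infty$. By Lemma 2, $a\to0$, $D\to1$, and $\mathbb E\log N_1'\to0$. Comparing with the weights $k^{-2}$, $k\ge2$, gives
$$\mathrm H(N_1')\le h(\Pr[N_1'\ge2])+2\,\mathbb E\log N_1'\to0 .$$
By Lemma 1, $q_k\to2^{-k}$ and $\mathrm H(q)\le\mathrm H(G)+\mathbb EG\,\mathrm H(N_1')\to2$. The first term in the bracket of (19) thus has upper limit at most 1.

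Next, $\Pr[N_A=k]\to2^{-k-1}$ for $k\ge0$. For $0<y\le1$ this gives
$$\mathbb E(1-ay)^A=\mathbb E(1-y)^{N_A}\to\frac1{1+y}.$$
By the continuity theorem for Laplace transforms, $aA$ converges in law to a standard exponential variable. By Poisson approximation, the mean collision probability of $\mathrm{Bin}(A,a)$ tends to
$$\int_0^\infty e^{-t}\sum_{k\ge0}\Bigl(\frac{e^{-t}t^k}{k!}\Bigr)^2\mathrm dt=\sum_{k\ge0}\binom{2k}k3^{-2k-1}=\frac1{\sqrt5}.$$
Hence $\liminf\mathbb E\,\eta(A)\ge\log\sqrt5>1$, and $\mathcal R^*$ is eventually negative. As the sequence was arbitrary, $\ell_1$ exists.

*Step 4: integration.* Where $\ell<\ell_1$, (12) gives $\mathcal R^*/a\le h_Y=O(\mathcal E)$. The bound on the area follows from (18). ∎

### B. One law for a range of deletion probabilities

**Theorem 4 (Best uniform guarantee).** *As $\varepsilon\to0$,*
$$\sup_P\ \inf_{0\le d\le1-\varepsilon}\frac{\mathcal R(P,d)}{1-d}=\frac{1+o(1)}{\log(1/\varepsilon)} .$$
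*The supremum may be taken over all run-length laws of finite mean or over all finite-support laws.*

*Proof.* Put $T=\log(1/\varepsilon)$.

*Step 1: the upper bound.* A competing law need not have small $\delta(P)$, so we remove the scales at which it is concentrated. Let
$$\Omega=\{a\in[\varepsilon,1]:w(a)\le T^{-1/2}\}.$$
Since $\int_0^\infty w(a)\,\mathrm da/a=\pi\ln2$, we have $\int_\Omega\mathrm da/a\ge(T-\pi\sqrt T)\ln2$. By (16),
$$\int_\Omega J(a)\frac{\mathrm da}a\le\mathbb E\,\Gamma(L^*),\qquad\Gamma(z)=\int_\Omega\Bigl(\psi\Bigl(\frac{az}{\ell_z}\Bigr)+C_5\ell_z^{-1/2}e_z(a)\Bigr)\frac{\mathrm da}a .$$
We always have $\Gamma(z)\le\ln2+O(\ell_z^{-1/2})$. There are three kinds of $z$.

- Suppose $w(1/z)>T^{-1/4}$. Then $\ell_z=O(\log T)$, and (15) gives $2(1+\log^2(az))>T^{1/4}$ on $\Omega$. Both $|s|$ and $|\log u|$ therefore tend to infinity uniformly on $\Omega$, and $\Gamma(z)=o(1)$.
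- The $z$ with $F(1/z)\le T^{-1/8}$ have total probability at most $T^{-1/8}$, by (17).
- Every other $z$ has $\ell_z\ge\frac18\log T$, so $\Gamma(z)\le\ln2+o(1)$.

Thus $\mathbb E\,\Gamma(L^*)\le\ln2+o(1)$ uniformly in $P$, and $\inf_\Omega J\le(1+o(1))/T$.

*Step 2: the law.* Let $g(t)=1+T^{1/4}(1+t)^{-1/2}$ and take
$$P_z\propto\frac{g(\log z)}{z^2},\qquad1\le z\le\lceil T/\varepsilon\rceil .$$
Then $\Pr[L^*=z]=g(\log z)/(zZ_T)$, where the normalizing constant is $Z_T=(1+o(1))T\ln2$. The function $g$ is decreasing, and $g(y)\le(1+|y-t|)^{1/2}g(t)$ for $y,t\ge0$.

Let $a=2^{-t}$ with $0\le t\le T$. Summing over octaves shows that $w$ has order $g(t)/T$ and $F$ has order $(1+t)g(t)/T$. In the same way, $\mathbb E\chi(V/\ell)=O(g(t+\log\ell)/T)$. Hence
$$\ell=\log(1+t)+O(1),\qquad\mathcal E=O\bigl(\ell^{-1/2}g(t)/T\bigr).$$

*Step 3: its rate.* For large $T$ we have $\ell^2/a\le T/\varepsilon$, and so
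$$\mathbb E\,\psi(V/\ell)\ge\frac{g(t+2\log\ell)}{Z_T}\sum_{z\le\ell^2/a}\frac{\psi(az/\ell)}z .$$
As $t\to\infty$, the last sum tends to $\ln2$ and $g(t+2\log\ell)/g(t)\to1$, uniformly in $T$.

Fix $0<\alpha<\frac12$. By Theorem 1 there is a $t_0=t_0(\alpha)$ such that, for all large $T$,
$$J(2^{-t})\ge(1-\alpha)\frac{g(t)}T\ge\frac{1-\alpha}T\qquad(t_0\le t\le T).$$
For $t<t_0$, monotonicity of $\mathcal R$ gives
$$J(2^{-t})\ge2^{-t_0}J(2^{-t_0})\ge\frac{2^{-t_0-1}g(t_0)}T .$$
This exceeds $1/T$ for large $T$, because $g(t_0)\to\infty$. Since $\alpha$ was arbitrary, the lower bound follows. ∎

## VII. Discussion and Open Problems

Theorems 1, 2, and 4 concern the true information rate and use neither functional. Theorem 3 uses the statements quoted from [9]. Independence of the run lengths enters both entropy estimates, and the theorems make no claim about inputs with dependent runs.

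### A. Concentrated laws

The learned laws of [9] put most of their bits in a few octaves. For them, Theorem 2 gives only an unspecified bound on the area. We do not know whether $\mathcal A(P)\le\ln2$ holds for every $P$. A proof along the present lines would need a sharp lower bound on $h_{Y|X}$ at small depth, where we use only $h_{Y|X}\ge0$.

### B. Computable bounds

The error in (14) decreases slowly, and we have not optimized it. Theorem 3 nevertheless shows that no context length brings the VTR functional within a constant factor of the true area for all laws. The lower bound in Theorem 1 describes $Y$ given $X^n$ by treating the output of short runs as noise. Combining this description with the chain penalty of [9] might give a computable bound that is effective at every depth.

### C. Other channels

The factor 2 in $\ln2$ comes from the square-root growth of timing uncertainty. This suggests that the same constant may appear for other channels with independent timing errors, and for inputs that use different laws for the two symbols. We have not proved either extension.

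## VIII. Conclusion

We studied the whole rate curve of an input with i.i.d. run lengths of finite mean. Its area (1) is bounded by an absolute constant, and it tends to $\ln2$ bits as the input bits spread over many octaves of run length. For finite-support laws in that limit, the DM and VTR functionals certify a vanishing part of the area. Distributing the area evenly gives the best guarantee that one run-length law can offer for all $d\le1-\varepsilon$, namely $(1+o(1))/\log_2(1/\varepsilon)$ bits per surviving bit as $\varepsilon\to0$.
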